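# Gradient-Based Value Estimation with Nearly Linear Dependence on the Horizon in Deterministic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual gradient methods are stable, but their sample complexity is quadratic in the horizon $H$ on problems where that of Temporal Difference (TD) learning is linear. We close this gap, up to logarithmic factors, for independent transitions from a deterministic environment. Our algorithm, RANT, is a randomized version of the RAN algorithm of Sharifnassab and Sutton, applied to the absolute Bellman error. It is batch-free and costs $O(d)$ per step for $d$ weights.

Suppose that the data are on-policy, the rewards are normalized, and features of norm at most one represent the values with weights of norm at most $Q$. Then RANT reaches mean absolute value error $\eta$ from $\tilde O(H(d+Q\sqrt d)/\eta^2)$ transitions. The bound involves no condition number and no assumption on outliers. For $Q=\sqrt d$ and a small constant $\eta$, it is optimal up to logarithmic factors among all algorithms.

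The dependence on the horizon remains nearly linear for off-policy evaluation and optimal values under a coverage condition, and for non-linear parameterizations with a uniformly non-degenerate Lipschitz Jacobian. The proofs rest on an entropy inequality, which also makes RANT stable for every Lipschitz loss.

## 1. Introduction

Value estimation has long involved a choice between speed and stability. TD learning (Sutton, 1988) is fast, but can diverge with off-policy data or non-linear approximation (Baird, 1995; Tsitsiklis & Van Roy, 1997). The Residual Gradient (RG) algorithm (Baird, 1995) and Gradient-TD methods (Sutton et al., 2009) gain stability by descending a loss, and tend to be much slower (Schoknecht & Merke, 2003). RG is slow even in deterministic environments, where double sampling is not an issue.

Sharifnassab and Sutton (2023) identified two causes. The Mean Square Bellman Error (MSBE) is ill-conditioned, and its sample gradients contain rare outliers that carry essential information. They proposed RAN, which tracks a Gauss-Newton direction with one trace vector, and combined it with a method for splitting outliers. Their experiments suggest that a gradient-based method of linear cost can compete with TD. They left finite-sample guarantees open.

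The theory of accelerated least squares does not settle this question. Its bounds depend on the leverage of the samples, and informative outliers are samples of large leverage. In their presence these bounds grow like $H^{3/2}$ (Section 3).

In this paper, we address both causes with one algorithm, called RAN with Thermal noise (RANT). It applies the RAN update to the absolute TD error, draws its step lengths from an exponential distribution, and injects a calibrated noise into the trace. For independent samples, we prove the following.

- For every Lipschitz loss, convex or not, the expected loss and the trace remain controlled (Theorem 5.1).
- For convex Lipschitz losses of linear predictions, RANT matches the sample complexity bound of exact Gauss-Newton preconditioning, up to logarithms and terms of lower order in the accuracy (Theorem 6.1).
- In deterministic environments with realizable linear features, normalized rewards and adequate coverage, the number of transitions is nearly linear in $H$. This holds for the values of a policy (Theorem 7.1) and for the optimal values (Theorem 7.2).
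- For the values of a policy, the dependence on $H$ survives non-linear parameterizations with a non-degenerate Lipschitz Jacobian, however large their curvature (Theorem 8.1).

The main difficulty is that a fast method needs a trace with a long memory. Under a non-quadratic loss, sampling noise could leak into the weakly damped directions of this trace and accumulate there. We choose the injected noise so that the algorithm obeys an analogue of the second law of thermodynamics, which rules out such accumulation.

## 2. Background

We consider a Markov decision process with finite state and action sets, a discount factor $\gamma\in[0,1)$, and a policy $\pi$ with action-values $q_\pi$. Let $P$ be the transition matrix of $\pi$ on non-terminal state-action pairs. Values and features at terminal states are zero.

The data are independent transitions $\xi=(s,a,r,s')$, with $(s,a)$ drawn from a distribution $\mathcal D$. The environment is *deterministic* if $r$ and $s'$ are functions of $(s,a)$. The policy may be stochastic. For an approximation $q_{\mathbf w}$ with $\mathbf w\in\mathbb R^d$, the TD error is

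$$
\delta_\xi(\mathbf w)=r+\gamma\sum_{a'}\pi(a'|s')\,q_{\mathbf w}(s',a')-q_{\mathbf w}(s,a).
$$

Its conditional mean given $(s,a)$ is the Bellman residual $\bar\delta_{\mathbf w}(s,a)$. In a deterministic environment the two coincide. We measure value errors in the norm $\|q\|_1=\mathbb E_{\mathcal D}|q(s,a)|$, and $\|\cdot\|$ denotes the Euclidean or operator norm.

The *horizon* $H\ge1$ and the *reward scale* $B\ge1$ are any numbers such that

$$
\sum_{k\ge0}\gamma^k\,\mathcal DP^k\le H\,\mathcal D\quad\text{entrywise},\qquad \mathbb E|r|\le B/H. \tag{1}
$$

The data are *on-policy* if $\mathcal DP=\mathcal D$, and we then take $H=1/(1-\gamma)$. In this case we call the rewards *normalized* if $B=1$ is admissible. This covers dense rewards with $|r|\le1-\gamma$. It also covers non-negative, possibly sparse, rewards with $q_\pi\le1$, because $\mathbb E\,r=(1-\gamma)\mathbb E\,q_\pi$. For off-policy data, $(1-\gamma)H$ is a coverage coefficient.

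Since $q_\pi-q_{\mathbf w}=\sum_k\gamma^kP^k\bar\delta_{\mathbf w}$, condition (1) gives

$$
\mathbb E_{\mathcal D}(q_\pi-q_{\mathbf w})_+\le H\,\mathbb E_{\mathcal D}(\bar\delta_{\mathbf w})_+,
\qquad
\|q_\pi-q_{\mathbf w}\|_1\le H\,\mathbb E_\xi|\delta_\xi(\mathbf w)|. \tag{2}
$$

Linear approximation means $q_{\mathbf w}(s,a)=\boldsymbol\phi(s,a)^T\mathbf w$, with $\|\boldsymbol\phi(s,a)\|\le1$. Throughout, $C$ is a sufficiently large absolute constant.

## 3. The gap between RG and TD

Consider on-policy data from a deterministic environment, and suppose that $q_\pi=\boldsymbol\phi^T\mathbf w^*$ with $\|\mathbf w^*\|\le Q$. Let $y$ be the error of the current prediction at $(s,a)$, and $y'$ the error at $s'$ averaged over $\pi$.

A TD(0) update with step-size one decreases $\|\mathbf w-\mathbf w^*\|^2$ by at least $y^2-\gamma^2y'^2$, whose mean is at least $\mathbb E\,y^2/H$. An RG update with step-size $1/4$ decreases it by at least $\delta_\xi^2/4$. Starting from zero and averaging the iterates, we obtain value error $\eta$ after

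$$
T_{\rm TD}=O(HQ^2/\eta^2),\qquad T_{\rm RG}=O(H^2Q^2/\eta^2) \tag{3}
$$

transitions. The linear dependence on $H$ cannot be improved.

**Proposition 3.1.** *Let $d\ge1$ and $H\ge2$ be integers, and let $\gamma=1-1/H$. There is a family of deterministic on-policy problems with normalized rewards, $0\le q_\pi\le1$, and $q_\pi=\boldsymbol\phi^T\mathbf w^*$ for some $\|\mathbf w^*\|\le\sqrt d$, with the following property. Every algorithm that uses at most $dH/2$ transitions in expectation has expected value error above $1/7$ on some member of the family.*

The proof is given in Appendix A. In this family, all information lies in outliers that form a fraction $1/H$ of the transitions.

Such outliers weaken the known guarantees for momentum. Let $\tilde\kappa$ be the statistical condition number of Jain et al. (2018), which measures leverage. The bound of Varre and Flammarion (2022), applied to MSBE, gives order $\sqrt{\tilde\kappa}\,QH/\eta$ transitions. In the family above $\tilde\kappa=dH$, so this bound grows like $H^{3/2}$. The bound of Jain et al. (2018) grows at least as fast once a constant feature is appended.

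## 4. Our algorithm: RANT

We state the algorithm for a general objective $U(\mathbf w)=\mathbb E_\xi f_\xi(\mathbf w)$, where every $f_\xi:\mathbb R^d\to\mathbb R$ is $R$-Lipschitz and $\mathbb E|f_\xi(\mathbf 0)|<\infty$. For value estimation we use $f_\xi=|\delta_\xi|$. The iterates have densities, so the gradients below exist almost surely.

Recall the RAN update of Sharifnassab and Sutton (2023), which in our deterministic setting reads

$$
\mathbf m\leftarrow\lambda\mathbf m+\beta\big(\delta_\xi-\mathbf m^T\nabla\delta_\xi\big)\nabla\delta_\xi,
\qquad \mathbf w\leftarrow\mathbf w-\alpha\mathbf m. \tag{4}
$$

Algorithm 1 is a randomized counterpart. We write $\chi(x)=\max(-1,\min(x,1))$.

---

**Algorithm 1: RANT**

**Parameters:** temperature $\theta>0$, budget $T\ge4$, reset parameter $K\in[1,T/4]$, and starting point $\mathbf w_0$.

**Set:** $L=\ln T$, $\ \kappa=(2L)^{-1/2}$, $\ p=1/T$, $\ c=K/T$, $\ b=1-p-c$, $\ \alpha=b\kappa\theta/R$.

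**Initialize:** $\mathbf w\sim\mathcal N(\mathbf w_0,\alpha^2I)$ and $\mathbf m\sim\mathcal N(\mathbf 0,I)$, independently.

**Repeat:**

1. Draw $\tau\sim\mathrm{Exp}(1)$ and move $\mathbf w\leftarrow\mathbf w-\alpha\tau\mathbf m$.
2. Do exactly one of the following.
   - With probability $p$, *stop* and return $\mathbf w$.
   - With probability $c$, *reset* the trace by drawing $\mathbf m\sim\mathcal N(\mathbf 0,I)$.
   - With probability $b$, make a *sample update*. Draw $\xi$ and let $\mathbf g=\nabla f_\xi(\mathbf w)/R$. Draw independent $Z,Z'\sim\mathcal N(0,1)$. Let $\zeta=Z'$ with probability $(1+\chi(\kappa Z'))/2$, and $\zeta=-Z'$ otherwise. Set
   $$
   \mathbf m\leftarrow\mathbf m+\Big(\zeta-\sqrt{1-\|\mathbf g\|^2}\,Z-\mathbf m^T\mathbf g\Big)\mathbf g .
   $$

---

The expected number of iterations is $T$. Each uses at most one sample gradient and $O(d)$ further operations. The algorithm maintains only the two vectors $\mathbf w$ and $\mathbf m$.

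The variable $\zeta$ has density $1+\chi(\kappa x)$ with respect to $\mathcal N(0,1)$. By Gaussian integration by parts and Chebyshev's inequality,

$$
\bar\kappa:=\mathbb E\,\zeta=\kappa\,\mathrm P(|\kappa Z|<1)\in[\kappa/2,\kappa]. \tag{5}
$$

For $f_\xi=|\delta_\xi|$, the mean of a sample update is therefore

$$
\mathbf m+R^{-2}\big(\bar\kappa R\,\mathrm{sign}(\delta_\xi)-\mathbf m^T\nabla\delta_\xi\big)\nabla\delta_\xi .
$$

This is (4) with the TD error replaced by a multiple of its sign. The resets play the role of the decay $\lambda$.

The noise is motivated by a formal calculation. If $\chi$ were the identity, the density proportional to $\exp(-U(\mathbf w)/\theta-\|\mathbf m\|^2/2)$ would be stationary for every distribution of sample gradients. Our proofs use neither stationarity nor mixing, and they account for the clipping in $\chi$.

## 5. Stability for every Lipschitz loss

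From now on, $(\mathbf w,\mathbf m)$ inside an expectation denotes the state when Algorithm 1 stops, and $\xi$ denotes an independent sample.

**Theorem 5.1.** *Suppose that every $f_\xi$ is $R$-Lipschitz. Let $\Delta\ge0$ satisfy $U(\mathbf w_0)-\mathbb E\,U(\mathbf w)\le\Delta$, and let $N=\Delta/\theta+6dL$. Then:*

*a)* $\ \mathbb E\,U(\mathbf w)\le U(\mathbf w_0)+6\theta dL$.

*b)* $\ \mathbb E\|\mathbf m\|^2\le26dL+4\Delta/(\theta K)$.

*c) For every $\omega$-Lipschitz vector field $X:\mathbb R^d\to\mathbb R^d$,*

$$
\mathbb E\big[\nabla U^TX\big]\le\omega\Big(52\theta dL+\frac{8\Delta}K\Big)
+16\sqrt{\frac{LN}T}\left(\sqrt{\mathbb E(\nabla f_\xi^TX)^2}+R\sqrt{\frac KT\,\mathbb E\|X\|^2}\right),
$$

*where all functions are evaluated at $\mathbf w$.*

The proof is given in Appendix B. One may take $\Delta=U(\mathbf w_0)-\inf U$ whenever $U$ is bounded below.

Part (a) holds for the same parameters that give our fast rates, so speed does not cost stability. Part (b) is the key to speed. The trace remembers about $T/K$ samples, yet its bound does not contain this factor.

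Part (c) is a stationarity guarantee in a regularized Gauss-Newton norm. For example, suppose that $U$ is bounded below and has a Lipschitz gradient. Taking $X=\nabla U$, $\theta=T^{-1/2}$ and $K=\sqrt T$ gives $\mathbb E\|\nabla U(\mathbf w)\|^2=O(\ln T/\sqrt T)$ as $T\to\infty$.

## 6. The Gauss-Newton rate at linear cost

Now let $f_\xi(\mathbf w)=\ell_\xi(\mathbf x_\xi^T\mathbf w)$, where $\ell_\xi$ is convex and $1$-Lipschitz and $\|\mathbf x_\xi\|\le R$. Fix any comparator $\mathbf w^*$. Let $V_\xi$ be the total variation of $\ell_\xi$ between $\mathbf x_\xi^T\mathbf w_0$ and $\mathbf x_\xi^T\mathbf w^*$. Choose $D,\Delta,M\ge0$ such that

$$
\|\mathbf w_0-\mathbf w^*\|\le D,\qquad U(\mathbf w_0)-U(\mathbf w^*)\le\Delta,\qquad
\mathbb E\big[\,|\mathbf x_\xi^T(\mathbf w_0-\mathbf w^*)|\,V_\xi\big]\le M .
$$

**Theorem 6.1.** *For such convex losses, let $0<\epsilon\le\Delta$ and suppose that*

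$$
\frac T{\ln^2T}\ge C\left(\frac{dM}{\epsilon^2}+\frac{RD\sqrt{d\Delta}}{\epsilon^{3/2}}+\frac\Delta\epsilon\right).
$$

*Then RANT with $\theta=\epsilon/(224dL)$ and $K=32\Delta/\epsilon$ satisfies $\mathbb E\,U(\mathbf w)\le U(\mathbf w^*)+\epsilon$.*

The proof is given in Appendix C. To interpret the bound, let $\Sigma=\mathbb E\,\mathbf x_\xi\mathbf x_\xi^T$ be the Gauss-Newton matrix. The choice $M=(\mathbf w_0-\mathbf w^*)^T\Sigma(\mathbf w_0-\mathbf w^*)$ is always admissible. With this choice, $dM/\epsilon^2$ is the usual guarantee for stochastic gradient descent preconditioned by $\Sigma^{-1}$, which costs order $d^2$ per step.

Without preconditioning, the usual guarantee is $R^2D^2/\epsilon^2$. Poor conditioning appears there as a large value of $RD$. Theorem 6.1 depends only linearly on this quantity.

## 7. Our main result: nearly linear dependence on the horizon

**Theorem 7.1.** *Consider linear approximation under (1). Let $\mathbf w^*$ satisfy $\|\mathbf w^*\|\le Q$ and $|q_{\mathbf w^*}|\le1$. Let $\eta\in(0,1]$ and suppose that*

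$$
\frac T{\ln^2T}\ge C\,H\left(\frac{Bd}{\eta^2}+\frac{Q\sqrt{Bd}}{\eta^{3/2}}\right). \tag{6}
$$

*Run RANT on $f_\xi=|\delta_\xi|$ with $R=2$, $\mathbf w_0=\mathbf 0$, $\theta=\eta/(224dHL)$ and $K=32B/\eta$. Then*

$$
\mathbb E\|q_{\mathbf w}-q_\pi\|_1\le\eta+H\,\mathbb E_\xi|\delta_\xi(\mathbf w^*)| .
$$

*In particular, if the environment is deterministic and $q_\pi=q_{\mathbf w^*}$, the expected value error is at most $\eta$.*

The proof is given in Appendix D.1. For on-policy data and normalized rewards, (6) requires $\tilde O(H(d+Q\sqrt d)/\eta^2)$ transitions. Up to logarithms, this equals the TD guarantee in (3) when $Q=\sqrt d$, and improves on it for larger $Q$. The scale $Q=\sqrt d$ is that of tabular or isotropic features with values of order one. At this scale, Proposition 3.1 shows that the bound is optimal up to logarithms for every fixed $\eta\le1/7$.

The theorem also applies off-policy, where TD can diverge. If $|r|\le1-\gamma$ and the coverage coefficient is at most $C_{\mathcal D}\ge1$, we may take $H=C_{\mathcal D}/(1-\gamma)$ and $B=C_{\mathcal D}$.

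The same algorithm estimates the optimal action-values $q_*$. Let $A$ be the number of actions. Augment each transition with a uniformly random action $a'$ and a fair coin, and use the loss

$$
f_\xi(\mathbf w)=
\begin{cases}
\big(r+\gamma q_{\mathbf w}(s',a')-q_{\mathbf w}(s,a)\big)_+&\text{on heads},\\[2pt]
q_{\mathbf w}(s,a)/(2AH)&\text{on tails}.
\end{cases} \tag{7}
$$

**Theorem 7.2.** *Consider linear approximation in a deterministic environment. Suppose that $q_*=q_{\mathbf w^*}$ with $\|\mathbf w^*\|\le Q$ and $|q_*|\le1$, and that (1) holds for a deterministic optimal policy. Run RANT on (7) with the budget and parameters of Theorem 7.1, with $\eta$ replaced by $\eta/(4A)$. Then $\mathbb E\|q_{\mathbf w}-q_*\|_1\le\eta$.*

The proof is given in Appendix D.2.

## 8. Non-linear parameterizations

Sharifnassab and Sutton (2023) showed that RAN is invariant to reparameterization in the limit of vanishing step-sizes. We now give a finite-sample robustness result for RANT. Let

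$$
q_{\mathbf w}(s,a)=\boldsymbol\phi(s,a)^T\psi(\mathbf w),\qquad\psi:\mathbb R^d\to\mathbb R^n,\qquad\|\boldsymbol\phi(s,a)\|\le1,
$$

and let $J$ be the Jacobian of $\psi$. Assume that, for some $\sigma,\nu>0$ and $\Gamma\ge0$, and for all $\mathbf w,\mathbf w',\mathbf z$,

$$
\sigma^2I\preceq J(\mathbf w)J(\mathbf w)^T\preceq I,\qquad
\|J(\mathbf w)-J(\mathbf w')\|\le\Gamma\|\mathbf w-\mathbf w'\|,\qquad
\|\boldsymbol\phi^T\mathbf z\|_1\ge\nu\|\mathbf z\|. \tag{8}
$$

With tabular $\boldsymbol\phi$, this describes a smooth overparameterized model whose tangent kernel stays non-degenerate. The kernel may change substantially during learning, and the loss need not be convex.

**Theorem 8.1.** *Assume (1) and (8) in a deterministic environment. Suppose that $q_\pi=\boldsymbol\phi^T\mathbf z^*$ for some $\mathbf z^*$, and that $q_{\mathbf w_0}=0$. Let $\omega=1/\sigma+2\Gamma/(\sigma^2\nu)$, let $\eta\in(0,1]$, and suppose that*

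$$
\frac T{\ln^2T}\ge C\,H\,\frac{B\,\omega\,d}{\sigma\nu\,\eta^2}.
$$

*Then RANT on $f_\xi=|\delta_\xi|$, with $R=2$, $\theta=\eta/(416\,\omega dHL)$ and $K=64\,\omega B/\eta$, satisfies*

$$
\mathbb E\min\big(1,\|q_{\mathbf w}-q_\pi\|_1\big)\le\eta .
$$

The proof is given in Appendix E. The dependence on dimension is worse than in Theorem 7.1. However, the curvature $\Gamma$ is not required to shrink with $H$, and it does not affect the exponent of $H$.

## 9. Related works

The closest work is Sharifnassab and Sutton (2023). The trace with the correction $-(\mathbf m^T\nabla\delta)\nabla\delta$ is theirs, as is the diagnosis that motivates this paper. Saleh and Jiang (2019) studied residual minimization in deterministic environments. Gottwald et al. (2021) applied the full Gauss-Newton method to it. Patterson et al. (2023) advocated absolute and Huber Bellman errors for their robustness.

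Finite-sample analyses of TD and its accelerated variants include Bhandari et al. (2018) and Li et al. (2021). The loss (7) is a penalized form of approximate linear programming (de Farias & Van Roy, 2003). Abbasi-Yadkori et al. (2014) applied stochastic gradients to a penalized dual program.

Jain et al. (2018) and Varre and Flammarion (2022) accelerated single-sample least squares under leverage assumptions. Chen et al. (2026) extended such acceleration to generalized linear prediction, with bounds expressed through condition numbers. Theorem 6.1 needs no smoothness, strong convexity or leverage bound. Full-matrix adaptive methods (Duchi et al., 2011) also handle non-smooth losses, at quadratic or higher cost per step.

Our randomization draws on Monte Carlo methods. Piecewise deterministic samplers can preserve a Gibbs distribution while using subsampled gradients (Bouchard-Côté et al., 2018; Bierkens et al., 2019). Michel et al. (2020) resample the velocity component along the gradient, and Chen et al. (2014) offset gradient noise with friction. The sign-flip construction of $\zeta$ follows Azzalini (1985).

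Exponential step lengths were used for acceleration by Even et al. (2021), and to remove smoothness assumptions by Zhang and Cutkosky (2024). Entropy dissipation and the virial identity are classical tools of statistical mechanics. We combine these ingredients to obtain optimization rates without a mixing-time analysis.

## 10. Future works and discussion

In deterministic environments with realizable values, ill-conditioning and outliers together do not force a gradient-based method of linear cost to lose a power of the horizon to TD.

Several restrictions remain. In stochastic environments, Theorem 7.1 holds but its term $H\,\mathbb E|\delta_\xi(\mathbf w^*)|$ need not vanish. We have not shown that a gradient-based method matches TD there. We also assume independent transitions, start from zero values, and obtain rates that are polynomial in $1/\eta$.

Our results concern RANT and do not analyze the unmodified RAN algorithm. We have not run experiments. It would be useful to know whether the injected noise is necessary, or whether the sampling noise alone keeps the trace bounded as in Theorem 5.1(b).

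# Appendices

## A. Proof of Proposition 3.1

There is one action. The states are pairs $(j,k)$ with $1\le j\le d$ and $0\le k<H$. Fix $\mathbf w^*\in\{0,1\}^d$. For $k\ge1$, state $(j,k)$ moves to $(j,k-1)$ with reward zero. State $(j,0)$ moves to $(j,H-1)$ with reward $(1-\gamma^H)w_j^*$.

The uniform distribution $\mathcal D$ is stationary, and the value of $(j,k)$ is $\gamma^kw_j^*$. Thus the features $\boldsymbol\phi(j,k)=\gamma^k\mathbf e_j$ represent the values with weights $\mathbf w^*$.

Draw $\mathbf w^*$ uniformly. By Wald's identity, the algorithm observes a transition out of $(j,0)$ with probability at most $1/2$. On the complementary event, flipping $w_j^*$ changes neither the run nor its output. Conditional on that event, the expected error at $(j,k)$ is at least $\gamma^k/2$. The expected value error is therefore at least

$$
\frac1{4H}\sum_{k<H}\gamma^k=\frac{1-\gamma^H}4\ge\frac{1-e^{-1}}4>\frac17 .\qquad\blacksquare
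$$

## B. Proof of Theorem 5.1

We first derive a balance equation for the final state. Applying it to the logarithm of the density gives the entropy inequality. Applying it to $X(\mathbf w)^T\mathbf m$ gives part (c). We repeatedly use $b\ge1/2$, $p\le c$, $L\ge1$ and $\kappa^2\le1/2$.

We also use the variational inequality for relative entropy,

$$
\mathbb E_{P_1}F\le\mathrm{KL}(P_1\|P_2)+\ln\mathbb E_{P_2}e^F. \tag{9}
$$

Let $\mathbf v\in\mathbb R^k$ have relative entropy $I$ with respect to the standard Gaussian. Taking $F=\|\mathbf v\|^2/4$ and $F=(\mathbb E\mathbf v)^T\mathbf v$ in (9) gives

$$
\mathbb E\|\mathbf v\|^2\le2k+4I,\qquad\|\mathbb E\mathbf v\|^2\le2I. \tag{10}
$$

### B.1. The balance equation

Let $\mu_0$ be the initial law of $(\mathbf w,\mathbf m)$. Let $\rho$ be its law at stopping, and $\mu$ its law just before the last move. We write $\mathbb E_0$, $\mathbb E$ and $\mathbb E_\mu$ for the corresponding expectations. Let $\mathsf R$ and $\mathsf S$ be the Markov kernels of a reset and of a sample update.

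Stopping is independent of the state, so $\rho$ is obtained from $\mu$ by one move. Summing over the geometric number of iterations gives

$$
\mu=p\,\mu_0+c\,\rho\mathsf R+b\,\rho\mathsf S. \tag{11}
$$

**Moments.** A sample update increases $\|\mathbf m\|$ by at most $|Z|+|Z'|$, because $\|I-\mathbf g\mathbf g^T\|\le1$. Hence $\rho$ and $\mu$ have finite moments of every order.

More precisely, condition on the sequence of choices in Step 2, and let $k$ be its length. At the $j$th move, the root mean square of $\|\mathbf m\|$ is at most $(2j-1)\sqrt d$. Since $\mathbb E\tau^2=2$, the root mean square of the final $\|\mathbf w-\mathbf w_0\|$ is at most $\alpha\sqrt d\,(1+\sqrt2k^2)$. Using $\mathbb Ek^4\le24T^4$ and $T\ge4$, we obtain

$$
\mathbb E\|\mathbf w-\mathbf w_0\|^2\le140\,T^4\alpha^2d\le T^8\alpha^2d. \tag{12}
$$

**A sample update resamples one coordinate.** Given $\mathbf w$ and $\xi$, define the following vectors in $\mathbb R^{d+1}$:

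$$
\tilde{\mathbf m}=(\mathbf m,Z),\qquad\tilde{\mathbf g}=\big(\mathbf g,\sqrt{1-\|\mathbf g\|^2}\big).
$$

The second is a unit vector. Write

$$
\tilde{\mathbf m}=u\,\tilde{\mathbf g}+\mathbf y,\qquad
u=\mathbf m^T\mathbf g+\sqrt{1-\|\mathbf g\|^2}\,Z,\qquad\mathbf y\perp\tilde{\mathbf g}. \tag{13}
$$

The sample update replaces $u$ by $\zeta$, keeps $\mathbf y$, and discards the last coordinate. If $\tilde{\mathbf m}$ is standard Gaussian given $(\mathbf w,\xi)$, then $u$ is standard Gaussian and independent of $\mathbf y$.

**Densities.** Densities of $(\mathbf w,\mathbf m)$ are taken with respect to the product of Lebesgue measure and $\mathcal N(\mathbf 0,I)$. Moves and resets do not increase the supremum of a density. By (13), a sample update increases it by a factor of at most two. Conditional on there being $k$ iterations, the state before or after the last move thus has a density bounded by $2^k(2\pi\alpha^2)^{-d/2}$. In particular, $\rho$ and $\mu$ have densities, which we denote by $h$ and $h_\mu$.

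**Lemma B.1.** *Let $\Psi(\mathbf w,\mathbf m)$ be locally Lipschitz, with $\Psi$ and $\nabla_{\mathbf w}\Psi$ of polynomial growth. Then*

$$
\alpha\,\mathbb E[\mathbf m^T\nabla_{\mathbf w}\Psi]
=p(\mathbb E_0\Psi-\mathbb E\Psi)+c\,\mathbb E[\mathsf R\Psi-\Psi]+b\,\mathbb E[\mathsf S\Psi-\Psi]. \tag{14}
$$

*If $\Psi$ depends only on $\mathbf w$, this reduces to*

$$
\alpha\,\mathbb E[\mathbf m^T\nabla\Psi]=p(\mathbb E_0\Psi-\mathbb E\Psi). \tag{15}
$$

*Proof.* Fix the state before a move, and let $F(t)=\Psi(\mathbf w-\alpha t\mathbf m,\mathbf m)$. Integration by parts gives $\mathbb E_\tau F(\tau)-F(0)=\mathbb E_\tau F'(\tau)$. Since $\rho$ has a density, $\Psi$ is differentiable at the endpoint almost surely when the starting state has law $\mu$. Averaging gives $\mathbb E_\mu\Psi-\mathbb E\Psi=\alpha\,\mathbb E[\mathbf m^T\nabla_{\mathbf w}\Psi]$. Now use (11). $\blacksquare$

The function $\ln h$ need not be regular enough for Lemma B.1, so we treat it separately.

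**Lemma B.2.** *The function $\ln h$ is integrable under $\rho$ and $\mu$, and $\mathbb E_\mu\ln h=\mathbb E\ln h$.*

*Proof.* The positive part of $\ln h$ is $\rho$-integrable by convexity of $x(\ln x)_+$ and the density bounds above. The negative part is $\rho$-integrable by (12), because $h\ln(1/h)\le h\|\mathbf w\|^2+e^{-\|\mathbf w\|^2}$.

We may take

$$
h(\mathbf w,\mathbf m)=\int_0^\infty e^{-t}\,h_\mu(\mathbf w+\alpha t\mathbf m,\mathbf m)\,dt .
$$

Restrict both densities to a line $t\mapsto(\mathbf w-\alpha t\mathbf m,\mathbf m)$. On almost every such line, $h_\mu$ is integrable, $h$ is absolutely continuous, $h'=h_\mu-h$, and $h$ vanishes at both infinities. For every bounded continuous $F$, it follows that

$$
\int(h_\mu-h)F(h)\,dt=\int h'F(h)\,dt=0 .
$$

Integrating over the lines and over $\mathbf m$ gives $\mathbb E_\mu F(h)=\mathbb E F(h)$. Hence $h$ has the same distribution under $\mu$ and $\rho$, which proves the lemma. $\blacksquare$

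### B.2. The entropy inequality

Let $(\mathbf w,\mathbf m)\sim\rho$, draw $\xi$ and $Z$ independently, and define $u$ and $\mathbf y$ by (13). Set

$$
I_0=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\mathbf m\mid\mathbf w)\,\|\,\mathcal N(\mathbf 0,I)\big),\qquad
I_1=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(u\mid\mathbf w,\xi,\mathbf y)\,\|\,\mathcal N(0,1)\big).
$$

**Lemma B.3.** *We have*

$$
K I_0+\frac T4\,I_1\le\frac{U(\mathbf w_0)-\mathbb E\,U(\mathbf w)}\theta+6dL. \tag{16}
$$

*Proof.* By Lemma B.2, $\ln h$ is integrable under each of the three measures in (11), and

$$
0=p(\mathbb E_0\ln h-\mathbb E\ln h)+c\,\mathbb E[\mathsf R\ln h-\ln h]+b\,\mathbb E[\mathsf S\ln h-\ln h]. \tag{17}
$$

We bound the three terms in turn.

*Initialization.* Non-negativity of $\mathrm{KL}(\mu_0\|\rho)$ gives $\mathbb E_0\ln h\le-\frac d2\ln(2\pi e\alpha^2)$. Also, $-\mathbb E\ln h$ is at most the differential entropy of $\mathbf w$. Gaussians maximize entropy for a given second moment, so (12) yields

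$$
\mathbb E_0\ln h-\mathbb E\ln h\le\frac d2\ln\frac{\mathbb E\|\mathbf w-\mathbf w_0\|^2}{\alpha^2d}\le4dL. \tag{18}
$$

*Resets.* Let $k_0$ be the conditional density of $\mathbf m$ given $\mathbf w$, relative to the standard Gaussian. Replacing $\mathbf m$ by a fresh Gaussian $\mathbf m'$ changes $\ln h$ by

$$
\ln k_0(\mathbf m')-\ln k_0(\mathbf m)\le k_0(\mathbf m')-1-\ln k_0(\mathbf m).
$$

Since $\mathbb E\,k_0(\mathbf m')=1$, we obtain

$$
\mathbb E[\mathsf R\ln h-\ln h]\le-I_0. \tag{19}
$$

*Sample updates.* Let $k_1$ be the conditional density of $u$ given $(\mathbf w,\xi,\mathbf y)$, relative to $\mathcal N(0,1)$. By (13), it is proportional to $h$, viewed as a function of $u$. The update therefore changes $\ln h$ by

$$
\ln k_1(\zeta)-\ln k_1(u)\le k_1(\zeta)-1-\ln k_1(u).
$$

The density of $\zeta$ gives

$$
\mathbb E[k_1(\zeta)\mid\mathbf w,\xi,\mathbf y]
=\int k_1(x)\big(1+\chi(\kappa x)\big)\,\mathcal N(0,1)(dx)
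=1+\mathbb E[\chi(\kappa u)\mid\mathbf w,\xi,\mathbf y].
$$

Consequently,

$$
\mathbb E[\mathsf S\ln h-\ln h]\le\mathbb E\,\chi(\kappa u)-I_1. \tag{20}
$$

Inequalities (19) and (20) also show that $I_0$ and $I_1$ are finite.

*Clipping.* We have $\chi(x)\le x+(-x-1)_+$. Since $\kappa^{-2}\ge2$,

$$
\mathbb E\,e^{2(-\kappa Z-1)_+}\le1+\mathbb E\,e^{(-\kappa Z-1)/\kappa^2}=1+e^{-1/(2\kappa^2)}=1+p .
$$

Applying (9) conditionally, with $F(u)=2(-\kappa u-1)_+$, gives

$$
\mathbb E\,\chi(\kappa u)\le\kappa\,\mathbb E u+I_1/2+p/2. \tag{21}
$$

*Decrease of the loss.* By Fubini's theorem and dominated convergence, $\mathbb E_\xi\nabla f_\xi=\nabla U$ almost everywhere. Hence $\mathbb Eu=\mathbb E[\mathbf m^T\nabla U]/R$. Apply (15) to $U$, and use $\alpha R=b\kappa\theta$ and $\mathbb E_0U\le U(\mathbf w_0)+\alpha R\sqrt d$. This gives

$$
b\kappa\,\mathbb Eu=p\,\frac{\mathbb E_0U-\mathbb EU}\theta\le p\left(\frac{U(\mathbf w_0)-\mathbb EU}\theta+\sqrt d\right). \tag{22}
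$$

Substituting (18)–(22) into (17), we obtain

$$
cI_0+\frac b2I_1\le p\left(\frac{U(\mathbf w_0)-\mathbb EU}\theta+4dL+\sqrt d+\frac12\right).
$$

Multiplying by $T$ proves (16). $\blacksquare$

### B.3. Completing the proof

**Part (a)** follows from (16), since $I_0,I_1\ge0$.

**Part (b).** By (16),

$$
I_0\le N/K,\qquad I_1\le4N/T. \tag{23}
$$

The first inequality of (10), applied conditionally on $\mathbf w$, gives

$$
\mathbb E\|\mathbf m\|^2\le2d+4N/K\le26dL+4\Delta/(\theta K).
$$

**Part (c).** Apply (14) to $\Psi=X(\mathbf w)^T\mathbf m$. Here $\mathbb E_0\Psi=0$, $\mathsf R\Psi=0$, and $\mathsf S\Psi-\Psi=\mathbb E_\xi[(\bar\kappa-\mathbf m^T\mathbf g)\,\mathbf g^TX]$. Rearranging gives the virial identity

$$
\frac{\bar\kappa}{\kappa\theta}\,\mathbb E[\nabla U^TX]
=\mathbb E[\mathbf m^T(\nabla X)\mathbf m]+\frac{p+c}\alpha\,\mathbb E[X^T\mathbf m]+\frac b\alpha\,\mathbb E[(\mathbf g^T\mathbf m)(\mathbf g^TX)]. \tag{24}
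$$

The first term on the right is at most $\omega\,\mathbb E\|\mathbf m\|^2$. For the other two, use the second inequality of (10) conditionally, followed by Cauchy-Schwarz:

$$
\mathbb E[X^T\mathbf m]\le\sqrt{2I_0\,\mathbb E\|X\|^2},\qquad
\mathbb E[(\mathbf g^T\mathbf m)(\mathbf g^TX)]=\mathbb E[u\,\mathbf g^TX]\le\sqrt{2I_1\,\mathbb E(\mathbf g^TX)^2}.
$$

Finally, substitute part (b) and (23), together with $\bar\kappa\ge\kappa/2$, $p+c\le2K/T$ and $\theta/\alpha\le2R\sqrt{2L}$. This yields part (c). $\blacksquare$

## C. Proof of Theorem 6.1

We may assume $\mathbb E\,U(\mathbf w)\ge U(\mathbf w^*)$, since otherwise there is nothing to prove. Then Theorem 5.1(b) applies with the given $\Delta$.

Use (24) with $X=\mathbf w-\mathbf w^*$. By convexity, $\nabla U^TX\ge U(\mathbf w)-U(\mathbf w^*)$. The first term on the right of (24) is $\mathbb E\|\mathbf m\|^2$. The other two are derivatives of non-negative functions of $\mathbf w$ along $\mathbf m$, so (15) bounds them by initial values.

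For the second term, (15) with $\Psi=\|\mathbf w-\mathbf w^*\|^2/2$ gives

$$
\mathbb E[X^T\mathbf m]\le\frac p{2\alpha}\,(D^2+\alpha^2d). \tag{25}
$$

For the third term, let $z_\xi^*=\mathbf x_\xi^T\mathbf w^*$ and define

$$
\Phi(\mathbf w)=\mathbb E_\xi\int_{z_\xi^*}^{\mathbf x_\xi^T\mathbf w}\ell_\xi'(z)^2\,(z-z_\xi^*)\,dz .
$$

This function is non-negative and satisfies the conditions of Lemma B.1. Almost everywhere, $\nabla\Phi=R^2\,\mathbb E_\xi[(\mathbf g^TX)\,\mathbf g]$. Since $(\ell_\xi')^2\le|\ell_\xi'|$, we have $\Phi(\mathbf w_0)\le M$.

The random initialization shifts the upper limit of the integral by an amount $t$ with $\mathbb Et^2\le\alpha^2R^2$. This changes the integral by at most $RD|t|+t^2/2$. Therefore (15) gives

$$
\mathbb E[(\mathbf g^T\mathbf m)(\mathbf g^TX)]\le\frac{p\,\mathbb E_0\Phi}{\alpha R^2}\le\frac p{\alpha R^2}\Big(M+\alpha R^2D+\frac{\alpha^2R^2}2\Big). \tag{26}
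$$

Substitute (25) and (26) into (24), and use $D/(\alpha T)\le\frac12+KD^2/(2\alpha^2T^2)$. We obtain

$$
\mathbb E\,U(\mathbf w)-U(\mathbf w^*)\le2\theta\left(\mathbb E\|\mathbf m\|^2+2d+\frac M{\alpha^2R^2T}+\frac{3KD^2}{2\alpha^2T^2}\right).
$$

By Theorem 5.1(b) and $(\alpha R)^{-2}\le8L/\theta^2$, the right side is at most

$$
56\,\theta dL+\frac{8\Delta}K+\frac{16LM}{\theta T}+\frac{24LKR^2D^2}{\theta T^2}.
$$

With the stated $\theta$ and $K$, the first two terms each equal $\epsilon/4$. The condition on $T$ makes each of the last two at most $\epsilon/4$, and it ensures $K\le T/4$. $\blacksquare$

## D. Proofs for Section 7

### D.1. Proof of Theorem 7.1

The loss $|\delta_\xi|$ has the form of Section 6, with $\ell_\xi(z)=|r+z|$ and $\mathbf x_\xi=\nabla\delta_\xi$, where $\|\mathbf x_\xi\|\le2$. Let $\epsilon=\eta/H$ and $\Delta=B/H$, so that $U(\mathbf 0)=\mathbb E|r|\le\Delta$. By (2), it suffices to show that $\mathbb E\,U(\mathbf w)\le U(\mathbf w^*)+\epsilon$.

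If $U(\mathbf w^*)>U(\mathbf 0)$, this follows from Theorem 5.1(a). Otherwise, use $|\mathbf x_\xi^T\mathbf w^*|\le2$ and $V_\xi\le|r|+|\delta_\xi(\mathbf w^*)|$. These give

$$
\mathbb E\big[|\mathbf x_\xi^T\mathbf w^*|\,V_\xi\big]\le2\big(U(\mathbf 0)+U(\mathbf w^*)\big)\le4B/H .
$$

Apply Theorem 6.1 with $M=4B/H$ and $D=Q$. Its condition on $T$ follows from (6). $\blacksquare$

### D.2. Proof of Theorem 7.2

Let $\bar\delta_{\mathbf w}$ be the Bellman residual of the optimal policy in the statement. By the Bellman optimality equation, the loss on heads vanishes at $\mathbf w^*$. The random action $a'$ is the action of that policy with probability $1/A$. Hence

$$
\begin{aligned}
4AH\big(U(\mathbf w)-U(\mathbf w^*)\big)
&\ge2H\,\mathbb E_{\mathcal D}(\bar\delta_{\mathbf w})_++\mathbb E_{\mathcal D}(q_{\mathbf w}-q_*)\\
&\ge2\,\mathbb E_{\mathcal D}(q_*-q_{\mathbf w})_++\mathbb E_{\mathcal D}(q_{\mathbf w}-q_*)\\
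&=\|q_{\mathbf w}-q_*\|_1,
\end{aligned}
$$

where the second inequality is (2).

Both losses in (7) have the form of Section 6, with $\|\mathbf x_\xi\|\le2$ and $|\mathbf x_\xi^T\mathbf w^*|\le2$. On heads $V_\xi=r_+$, and on tails $V_\xi\le1/(2AH)$. Thus $M=2B/H$ is admissible. Moreover,

$$
U(\mathbf 0)-U(\mathbf w^*)\le\frac{\mathbb E|r|}2+\frac1{4AH}\le\frac BH .
$$

Theorem 6.1 with $\Delta=B/H$, $D=Q$ and $\epsilon=\eta/(4AH)$ completes the proof. $\blacksquare$

## E. Proof of Theorem 8.1

We apply Theorem 5.1(c) to a truncated Gauss-Newton direction. Note that (8) forces $\sigma,\nu\le1$, so $\omega\ge1$. Let $J^+=J^T(JJ^T)^{-1}$, and define

$$
t(\mathbf w)=\frac1{\max\big(1,\ \nu\|\psi(\mathbf w)-\mathbf z^*\|\big)},\qquad
X(\mathbf w)=t(\mathbf w)\,J^+(\mathbf w)\big(\psi(\mathbf w)-\mathbf z^*\big).
$$

**Regularity of $X$.** The vector $t(\psi-\mathbf z^*)$ is the Euclidean projection of $\psi-\mathbf z^*$ onto the ball of radius $1/\nu$, so it is $1$-Lipschitz in $\mathbf w$. Along any segment, almost everywhere,

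$$
dJ^+=(I-J^+J)\,dJ^T(JJ^T)^{-1}-J^+\,dJ\,J^+ .
$$

Hence $J^+$ is $2\Gamma/\sigma^2$-Lipschitz. Since $\|J^+\|\le1/\sigma$, the field $X$ is $\omega$-Lipschitz and $\|X\|\le D:=1/(\sigma\nu)$. Neither constant depends on $H$.

**Descent along $X$.** The environment is deterministic and $q_\pi=\boldsymbol\phi^T\mathbf z^*$. Therefore $\delta_\xi(\mathbf w)=\mathbf x_\xi^T(\psi(\mathbf w)-\mathbf z^*)$ for a vector $\mathbf x_\xi$ of norm at most two. Since $JJ^+=I$, wherever $f_\xi$ is differentiable we have

$$
\nabla f_\xi^TX=t(\mathbf w)\,|\delta_\xi(\mathbf w)|\in[0,2D].
$$

Let $G=\mathbb E[t(\mathbf w)U(\mathbf w)]$. Then $\mathbb E[\nabla U^TX]=G$ and $\mathbb E(\nabla f_\xi^TX)^2\le2DG$.

Let $\epsilon=\eta/H$. The choice $\Delta=B/H$ is admissible in Theorem 5.1, because $U\ge0$ and $U(\mathbf w_0)=\mathbb E|r|$. With the stated parameters,

$$
\omega\Big(52\theta dL+\frac{8\Delta}K\Big)=\frac\epsilon4,\qquad K\le N\le\frac{422\,\omega dLB}\eta .
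$$

Theorem 5.1(c) now gives

$$
G\le\frac\epsilon4+16\sqrt{\frac{2DGLN}T}+\frac{32D\sqrt{LNK}}T\le\frac\epsilon4+\frac G2+\frac{288\,DLN}T .
$$

The condition on $T$ makes the last term at most $\epsilon/4$, and it ensures $K\le T/4$. Thus $G\le\epsilon$.

**Value error.** If $t(\mathbf w)<1$, the last condition in (8) gives $t(\mathbf w)\|q_{\mathbf w}-q_\pi\|_1\ge1$. In all cases, using (2),

$$
\min\big(1,\|q_{\mathbf w}-q_\pi\|_1\big)\le t(\mathbf w)\,\|q_{\mathbf w}-q_\pi\|_1\le H\,t(\mathbf w)\,U(\mathbf w).
$$

Taking expectations bounds the left side by $HG\le\eta$. $\blacksquare$
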